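# Lipschitz Stability of Dominating Solutions in Strongly Convex Vector Optimization: A Triple Logarithmic Law for Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid vector proximal point method of Iusem, Melo and Serra returns a weakly efficient solution that dominates its starting point. With one objective, this solution is a nonexpansive function of the starting point. We ask how stable any such assignment can be when there are $m$ objectives. Consider quadratic objectives on real Hilbert spaces of arbitrary dimension, ordered componentwise, with Hessians between $\mu I$ and $\kappa\mu I$, where $\mu>0$. For every fixed $\kappa>1$, we prove that the best Lipschitz constant that can be guaranteed has order exactly $\log\log\log m$. For $1\le\kappa\le2$ and $m\ge16$, it equals $1+(\kappa-1)\log\log\log m$ up to absolute factors. For smooth strongly convex objectives that need not be quadratic, we obtain the upper bound $O(\kappa\sqrt{\log\log m})$. Both upper bounds extend to closed, convex and pointed cones with nonempty interior, with $m$ in place of $\log m$. They are existence results and do not provide an algorithm.

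**Keywords** Vector optimization · Proximal method · Lipschitz retraction · Stability · Triangular truncation

**Mathematics Subject Classification** 90C29 · 90C31 · 90C25 · 54C65 · 46B85

## 1 Introduction

This paper studies how stably a solution of a vector optimization problem can depend on the starting point. Let $K\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. Write $z\preceq z'$ when $z'-z\in K$, and $z\prec z'$ when $z'-z\in\operatorname{int}K$. Given a real Hilbert space $\mathscr H$ and a $K$-convex map $F:\mathscr H\to\mathbb R^m$, consider the problem

$$\min{}_K\ F(x)\qquad\text{subject to}\quad x\in\mathscr H. \tag{1}$$

We denote by $W$ its set of weakly efficient solutions, that is, of points $x^*$ for which no $x$ satisfies $F(x)\prec F(x^*)$.

For $m=1$ and $W\ne\emptyset$, the hybrid proximal method of Solodov and Svaiter [16] converges strongly to the projection $P_W(x^0)$ of the starting point. An error in $x^0$ is therefore never amplified in the limit. For $m>1$, the set $W$ need not be convex. Iusem, Melo and Serra [11] overcame this difficulty with a decreasing sequence of levels. Their hybrid vector proximal point method (HVPPM) converges to $P_S(x^0)$, where $S$ is a sublevel set of $F$, assumed nonempty. Since $S$ itself depends on $x^0$, this formula gives no stability estimate. It does show that the limit is a value $R(x^0)$ of a map satisfying

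$$R(x)\in W,\qquad F(R(x))\preceq F(x),\qquad\forall x\in\mathscr H. \tag{2}$$

The same holds for descent methods, such as those of [7,8], whenever they converge to points of $W$. We call any $R$ as in (2) a *dominating solution map*. Our question is how small the Lipschitz constant of such a map can be.

Several related stability properties have been studied. Svaiter [17] showed that the multiobjective steepest descent direction is locally Hölder continuous, with optimal exponent $1/2$. For smooth strongly convex objectives, Hamada et al. [9] proved that $W$ is diffeomorphic to a simplex under a rank condition, and may be singular without it. Roy, So and Ma [15] bounded the Lipschitz constant of the parametrization of $W$ by weights. Condition numbers with respect to perturbations of $F$ were investigated in [6]. We know of no earlier estimate of the optimal Lipschitz constant in (2).

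To describe our results, let $K=\mathbb R^m_+$, let all components of $F$ be $\mu$-strongly convex with $L$-Lipschitz gradients, and put $\kappa=L/\mu$. Let $\Lambda(F)$ be the infimum of the Lipschitz constants of all dominating solution maps. Let $\Lambda^*(\kappa,m)$ be the supremum of $\Lambda(F)$ over all Hilbert spaces and all such problems with $m$ quadratic objectives. We prove that, for an absolute constant $c>0$ and all $\kappa\ge1$ and $m\ge16$,

$$\max\Big\{1,\ c\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\log\log\log m\Big\}\ \le\ \Lambda^*(\kappa,m)\ \le\ 2+(\kappa-1)(7+\log\log\log m). \tag{3}$$

Thus, as soon as $\kappa>1$, no method whose output satisfies (2) has a Lipschitz bound depending on $\kappa$ alone. For quadratic objectives, the unavoidable loss is exactly a triple logarithm in $m$. Without assuming that the objectives are quadratic, we prove $\Lambda(F)\le\kappa\sqrt{7+4\log\log m}$. No rank condition is needed, and the upper bounds have versions for general cones.

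The proofs borrow from metric geometry and operator theory. Testing Lipschitz constraints against reversible Markov chains and their resolvents is an idea of Ball [2]. The last logarithm in (3) is the norm of triangular truncation [12], which we estimate by a Fourier method in the spirit of [4]. The lower bound uses covers of graphs of large girth, as in Arzhantseva, Guentner and Špakula [1]. We make these covers small enough by using Reed–Muller codes and their local testability [5], following the idea of the short code [3].

Section 2 fixes notation and collects preliminary facts. Section 3 discusses dominating solution maps and HVPPM. Sections 4 and 5 establish the upper and lower bounds; each presents its technical results first and its main result afterwards. Section 6 concludes the paper.

## 2 Notation and Preliminary Results

Logarithms are natural unless a base is shown. Let $K^*$ be the positive dual cone of $K$, fix $e\in\operatorname{int}K$, and define

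$$\Delta:=\{w\in K^*\mid\langle w,e\rangle=1\},\qquad \phi_w:=\langle F(\cdot),w\rangle\quad(w\in\mathbb R^m).$$

The set $\Delta$ is compact and convex. Let $|\cdot|$ be the norm on $\mathbb R^m$ with unit ball $\operatorname{conv}(\Delta\cup-\Delta)$. When $K=\mathbb R^m_+$ we take $e=(1,\dots,1)$, so that $\Delta$ is the unit simplex and $|\cdot|$ is the $\ell_1$ norm. We assume throughout:

**(A)** For every $w\in\Delta$, the function $\phi_w$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

We put $\kappa:=L/\mu$ and $y(w):=\arg\min\phi_w$ for $w\in\Delta$. We call $F$ *quadratic* if its components have constant Hessians.

**Proposition 2.1** *The following statements hold:*

*a) the map $y(\cdot)$ is continuous, and $W=y(\Delta)$; in particular, $W$ is compact;*

*b) for every $d\in\mathbb R^m$, the gradient $\nabla\phi_d$ is $L|d|$-Lipschitz.*

*Proof* The equality $W=y(\Delta)$ is the linear scalarization theorem for convex problems [13]. Continuity follows from

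$$\mu\|y(w)-y(w')\|\le\|\nabla\phi_{w'}(y(w))\|=\|\nabla\phi_{w'-w}(y(w))\|.$$

For (b), write $d=|d|(tw-(1-t)w')$ with $w,w'\in\Delta$ and $t\in[0,1]$. □

The cone enters our estimates through a single number. We call $\vartheta$ *admissible* if $\log\vartheta\ge1$ and there is a function $\eta:\Delta\to[0,\vartheta]$ such that

$$\eta(w)\ge\sum_jp_j\eta(w_j)+\frac12\sum_jp_j|w_j-w|^2 \tag{4}$$

for every finite convex combination $w=\sum_jp_jw_j$ of points of $\Delta$.

**Lemma 2.1** *If $m\ge3$, then $\vartheta=m$ is admissible. If $K=\mathbb R^m_+$ and $m\ge16$, then $\vartheta=\log m$ is admissible.*

*Proof* By John's theorem there is a Euclidean norm with $|d|\le\|d\|_E\le\sqrt m\,|d|$. The function $\eta(w)=(m-\|w\|_E^2)/2$ proves the first claim. For the second, let $\eta$ be the Shannon entropy. Then $\eta(w)-\sum_jp_j\eta(w_j)=\sum_jp_j\mathrm{KL}(w_j\,\|\,w)$, and (4) follows from Pinsker's inequality. □

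## 3 Dominating Solution Maps

We use the notation $\Lambda(F)$ of the introduction for every cone $K$. We first observe that dominating solution maps are retractions.

**Lemma 3.1** *If $R$ satisfies (2), then $R(x)=x$ for every $x\in W$. Hence $\Lambda(F)\ge1$ whenever $W$ has more than one point.*

*Proof* If $x=y(w)$, then (2) gives $\phi_w(R(x))\le\phi_w(x)$, and $\phi_w$ has a unique minimizer. □

**Remark 3.1** If $K=\mathbb R^m_+$ and $\kappa=1$, then $F_i=\frac\mu2\|\cdot-a_i\|^2$ up to constants, and $W=\operatorname{conv}\{a_1,\dots,a_m\}$. In this case $P_W$ is a nonexpansive dominating solution map.

We next recall what we need about HVPPM. It uses a compact generator $C\subset K^*\setminus\{0\}$ of $K^*$, positive parameters $\alpha_k$ bounded above and away from zero, and the functions

$$\psi_\xi(z):=\max_{w\in C}\langle F(z)-\xi,w\rangle .$$

Starting from $\xi_{-1}=F(x^0)$, iteration $k$ computes the minimizer $\tilde x^k$ of $\psi_{\xi_{k-1}}+\frac{\alpha_k}2\|\cdot-x^k\|^2$ and stops if $\tilde x^k=x^k$. Otherwise it sets $\xi_k=F(\tilde x^k)$ if $F(\tilde x^k)\preceq\xi_{k-1}$, and $\xi_k=\xi_{k-1}$ if not. The next iterate is the projection of $x^0$ onto the intersection of two halfspaces.

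If the method stops, then $x^k$ minimizes $\psi_{\xi_{k-1}}$ and lies in $W$ [11, Lemma 2.2]. If it does not stop and $S:=\{z\mid F(z)\preceq\xi_k\ \forall k\}$ is nonempty, then $x^k\to P_S(x^0)\in W$ [11, Theorem 4.1]. We call the final or limit point the *output*.

**Proposition 3.1** *The following statements hold:*

*a) under (A), the map sending $x^0$ to the output of HVPPM is a dominating solution map;*

*b) let $K=\mathbb R^2_+$, let $C$ be the canonical basis, and fix $\{\alpha_k\}$ and $\kappa>1$. Then this map has no Lipschitz bound valid for all quadratic problems on $\mathbb R^3$ with $L/\mu=\kappa$.*

*Proof* a) Comparison with $x^0$ gives $\psi_{F(x^0)}(\tilde x^0)\le0$, so $F(\tilde x^0)\preceq F(x^0)$. It suffices to show that the output $\hat x$ exists and satisfies

$$F(\hat x)\preceq F(\tilde x^0). \tag{5}$$

This is clear if the method stops at $k=0$. Otherwise $\xi_0=F(\tilde x^0)$. If it stops at $k\ge1$, then $\min\psi_{\xi_{k-1}}\le0$, because $\xi_{k-1}$ is a value of $F$. Hence $F(x^k)\preceq\xi_{k-1}\preceq\xi_0$. If it never stops, then $S$ is the intersection of nested nonempty weakly compact sets. So $S\ne\emptyset$ and $\hat x\in S$.

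b) Let $\varepsilon=(\kappa-1)/(\kappa+1)$ and $g(z)=\varepsilon z_2z_3-z_1$, and let $F$ have components $f_\pm=\frac12\|\cdot\|^2\pm g$. Up to a constant,

$$\psi_{F(x^0)}(z)=\tfrac12\|z\|^2+|g(z)-g(x^0)|.$$

Run HVPPM on $TF$, with $T>0$. By (5) and the definition of $\tilde x^0$, the output minimizes $\psi_{F(x^0)}$ up to an error $O(1/T)$. By strong convexity, it tends to the exact minimizer as $T\to\infty$.

For $x^0=(0,s,0)$, this minimizer is $0$. For $x^0=(0,s,1/(\varepsilon s))$, the displayed function is at least $f_-+1$, with equality at the minimizer $(-1,0,0)$ of $f_-$. A common Lipschitz bound would therefore be at least $\varepsilon s$ for every $s>0$. □

## 4 Upper Bounds

We attach multipliers to the Lipschitz and domination constraints at finitely many points. The first subsection constructs, for given multipliers, points of $W$ that satisfy the weighted sum of the constraints. The second obtains all constraints at once by a fixed point argument. Throughout, $\vartheta$ is admissible.

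### 4.1 Some Technical Results

Fix a finite index set $J$, numbers $a_{uv}=a_{vu}\ge0$ for distinct $u,v\in J$, and vectors $\zeta_u\in K^*\setminus\{0\}$. Put $b_u:=\langle\zeta_u,e\rangle>0$.

Matrices indexed by $J$ act on families $z=(z_u)_{u\in J}$ of vectors. A family of scalars also denotes the corresponding diagonal matrix. We write $\langle z,z'\rangle=\sum_u\langle z_u,z'_u\rangle$, and $\|z\|_A^2=\langle Az,z\rangle$ for positive semidefinite $A$. For a pair $\{u,v\}$ we abbreviate $dz=z_u-z_v$ and $\bar z=(z_u+z_v)/2$. Define the matrix $D$ by

$$(Dz)_u:=\sum_{v\ne u}a_{uv}(z_u-z_v),\qquad\text{so that}\qquad\|z\|_D^2=\sum_{\{u,v\}}a_{uv}\|dz\|^2 .$$

The first lemma is a standard resolvent identity of the kind used in [2].

**Lemma 4.1** *Let $\beta_u>0$ for all $u$, and put $G=(D+\beta)^{-1}$ and $p_{uv}=G_{uv}\beta_v$. Then $p_{uv}\ge0$, $\sum_vp_{uv}=1$, and*

$$\frac12\sum_{u,v}\beta_up_{uv}\|z_u-z_v\|^2+\|z-G\beta z\|_{D+\beta}^2=\|z\|_D^2,\qquad\forall z\in\mathscr H^J. \tag{6}$$

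*Proof* The matrix $D+\beta$ is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. Hence $G$ has nonnegative entries. The row sums of $p$ equal one because $D$ annihilates constants. Since $\beta_up_{uv}$ is symmetric and $z-G\beta z=GDz$, the first term in (6) equals

$$\langle\beta z,GDz\rangle=\langle z,Dz\rangle-\langle Dz,GDz\rangle .$$

The second term equals $\langle Dz,GDz\rangle$. □

Now define

$$H:=D+b,\quad w:=H^{-1}\zeta,\quad y_u:=y(w_u),\quad h_u:=\nabla\phi_{\zeta_u}(y_u),\quad q_u:=\frac12\sum_{v\ne u}a_{uv}|w_u-w_v|^2. \tag{7}$$

By Lemma 4.1, each $w_u$ is a convex combination of the points $\zeta_v/b_v\in\Delta$, so $y_u$ is well defined. Our main task is to bound $\|h\|_{H^{-1}}$ by a multiple of $\|y\|_D$. We begin with an inequality of Hardy type.

**Lemma 4.2** *For every $z\in\mathscr H^J$, we have $\|z\|_q^2\le\vartheta\|z\|_H^2$.*

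*Proof* The equation $Hw=\zeta$ expresses $w_u$ as a convex combination of the points $w_v$, $v\neq u$, and $\zeta_u/b_u$, with coefficients proportional to $a_{uv}$ and $b_u$. Thus (4) and $\eta\ge0$ give $\sum_vH_{uv}\eta(w_v)\ge q_u$. Since $H^{-1}$ has nonnegative entries,

$$\sum_v(H^{-1})_{uv}q_v\le\eta(w_u)\le\vartheta .$$

The nonnegative matrix $\Sigma:=H^{-1}\operatorname{diag}(q)$ therefore has spectral radius at most $\vartheta$. It is self-adjoint for the inner product $\langle z,z'\rangle_H=\langle Hz,z'\rangle$, and $\langle\Sigma z,z\rangle_H=\|z\|_q^2$. □

Since $\zeta=Dw+bw$ and $\nabla\phi_{w_u}(y_u)=0$, we have $h_u=\sum_{v\ne u}a_{uv}\nabla\phi_{w_u-w_v}(y_u)$. Grouping the terms by pairs gives

$$\langle h,z\rangle=\frac12\sum_{\{u,v\}}a_{uv}\langle\nabla\phi_{dw}(y_u)+\nabla\phi_{dw}(y_v),dz\rangle+\mathcal T(z),$$

where

$$\mathcal T(z):=\sum_{\{u,v\}}a_{uv}\langle\nabla\phi_{dw}(y_u)-\nabla\phi_{dw}(y_v),\bar z\rangle .$$

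Both $\nabla\phi_{dw}(y_u)=-\nabla\phi_{w_v}(y_u)$ and $\nabla\phi_{dw}(y_v)=\nabla\phi_{w_u}(y_v)$ have norm at most $L\|dy\|$. Consequently,

$$\langle h,z\rangle\le L\|y\|_D\|z\|_D+\mathcal T(z). \tag{8}$$

The definition of $q$ and the convexity of $\|\cdot\|^2$ also give

$$\sum_{\{u,v\}}a_{uv}|dw|^2\|\bar z\|^2\le\|z\|_q^2. \tag{9}$$

**Lemma 4.3** *It holds that $\|h\|_{H^{-1}}\le2L\sqrt{1+\log\vartheta}\,\|y\|_D$.*

*Proof* Put $\Psi(t):=\langle h,(H+tq)^{-1}h\rangle$ for $t\ge0$. Proposition 2.1 (b) and (9) give $\mathcal T(z)\le L\|y\|_D\|z\|_q$. So (8) yields $\langle h,z\rangle\le\sqrt2L\|y\|_D\|z\|_{H+q}$ for all $z$, that is,

$$\Psi(1)\le2L^2\|y\|_D^2 .$$

Fix $t>0$, and take $G$ and $p$ as in Lemma 4.1 with $\beta=b+tq$. The vectors $\zeta'_v=\zeta_v+tq_vw_v$ belong to $\beta_v\Delta$. They satisfy $G\zeta'=w$ and $h_v=\nabla\phi_{\zeta'_v}(y_v)$. Subtracting $0=\nabla\phi_{w_u}(y_u)$, we obtain

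$$\|(Gh)_u\|=\Big\|\sum_vG_{uv}\big(\nabla\phi_{\zeta_v'}(y_v)-\nabla\phi_{\zeta_v'}(y_u)\big)\Big\|\le L\sum_vp_{uv}\|y_u-y_v\|.$$

Jensen's inequality and (6) now give

$$-t\,\Psi'(t)=t\|Gh\|_q^2\le\|Gh\|_\beta^2\le2L^2\|y\|_D^2 .$$

Integrating over $[1/\vartheta,1]$, we find $\Psi(1/\vartheta)\le2L^2(1+\log\vartheta)\|y\|_D^2$. Finally, $H+q/\vartheta\le2H$ as quadratic forms, by Lemma 4.2. Hence $\Psi(0)\le2\Psi(1/\vartheta)$. □

For quadratic objectives, the symmetry of the Hessians gives a better estimate.

**Lemma 4.4** *If $F$ is quadratic, then $\|h\|_{H^{-1}}\le\big(L+(L-\mu)(5+\log\log\vartheta)\big)\|y\|_D$.*

*Proof* Put $\delta=(L-\mu)/2$ and $A(d)=\nabla^2\phi_d-\frac{L+\mu}2\langle d,e\rangle I$. The operator $A(d)$ is self-adjoint and linear in $d$, and $\|A(d)\|\le\delta|d|$. Define $(Mz)_u:=A(w_u)z_u$, so that

$$d(Mz)=A(\bar w)\,dz+A(dw)\,\bar z. \tag{10}$$

Below, norms and adjoints of operators on $\mathscr H^J$ refer to $\langle\cdot,\cdot\rangle_H$. Since $\langle dw,e\rangle=0$, we have $\mathcal T(z)=\sum_{\{u,v\}}a_{uv}\langle dy,A(dw)\bar z\rangle$. Hence (10) gives

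$$\mathcal T(z)\le(\|M\|+\delta)\|y\|_D\|z\|_H .$$

In view of (8), it suffices to prove

$$\|M\|\le\delta(9+2\log\log\vartheta). \tag{11}$$

Write $M=P+Q$, with $P^*=P$ and $Q^*=-Q$. The symmetry of $A(dw)$ gives

$$2\langle A(dw)\bar z,dz\rangle=\langle A(dw)z_u,z_u\rangle-\langle A(dw)z_v,z_v\rangle .$$

Using (10) and $Dw=\zeta-bw$, we deduce

$$\langle Mz,z\rangle_H=\sum_{\{u,v\}}a_{uv}\langle A(\bar w)dz,dz\rangle+\frac12\sum_u\langle A(\zeta_u+b_uw_u)z_u,z_u\rangle .$$

The right side has absolute value at most $\delta\|z\|_H^2$. Thus $\|P\|\le\delta$.

The operator $\Sigma$ from the proof of Lemma 4.2 has finitely many eigenvalues, all in $[0,\vartheta]$. Let $\Pi$ be its spectral projection for $[0,1]$. Write the remaining eigenvalues as $\exp(t_j)$, with $0<t_j\le\log\vartheta$, and let $\Pi_j$ be their spectral projections. By (9) and (10),

$$\|Mz\|_H\le\delta(\|z\|_H+\|z\|_q).$$

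Hence $\|M\Pi\|\le2\delta$, and so $\|\Pi Q\|=\|Q\Pi\|\le3\delta$.

It remains to estimate $Q':=(I-\Pi)Q(I-\Pi)$. Since $\langle qMz,z'\rangle=\langle qz,Mz'\rangle$, we have $\Sigma M=M^*\Sigma$, that is, $\Sigma Q+Q\Sigma=P\Sigma-\Sigma P$. Therefore

$$\Pi_iQ\Pi_j=\tanh\Big(\frac{t_j-t_i}2\Big)\,\Pi_iP\Pi_j .$$

Put $C_s=\sum_j\cos(st_j)\Pi_j$ and $S_s=\sum_j\sin(st_j)\Pi_j$. The classical formula $\tanh(t/2)=2\int_0^\infty\sin(st)/\sinh(\pi s)\,ds$ gives

$$Q'=2\int_0^\infty\frac{C_sPS_s-S_sPC_s}{\sinh(\pi s)}\,ds .$$

We have $\|C_s\|\le1$ and $\|S_s\|\le\min\{1,s\log\vartheta\}$. Using $\sinh(\pi s)\ge\pi s$ on $[0,1]$ and $\int_1^\infty ds/\sinh(\pi s)<0.03$, we obtain

$$\|Q'\|\le4\delta\Big(\frac{1+\log\log\vartheta}\pi+0.03\Big)\le\delta(2+2\log\log\vartheta).$$

Since $M=P+Q\Pi+\Pi Q(I-\Pi)+Q'$, inequality (11) follows. □

The next lemma turns a bound on $h$ into the weighted sum of the constraints.

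**Lemma 4.5** *Suppose that $\|h\|_{H^{-1}}\le\mu\gamma\|y\|_D$, and let $\Lambda^2\ge3\kappa^2+\gamma^2$. Then, for every $x\in\mathscr H^J$,*

$$\sum_u\langle F(y_u)-F(x_u),\zeta_u\rangle+\frac\mu2\sum_{\{u,v\}}a_{uv}\big(\|dy\|^2-\Lambda^2\|dx\|^2\big)\le0. \tag{12}$$

*Proof* Strong convexity gives $\phi_{dw}(y_u)-\phi_{dw}(y_v)\le-\mu\|dy\|^2$ and $\phi_{w_u}(y_u)\le\phi_{w_u}(x_u)-\frac\mu2\|x_u-y_u\|^2$. Since $\zeta=Dw+bw$, it follows that

$$\sum_u\phi_{\zeta_u}(y_u)\le\sum_ub_u\phi_{w_u}(x_u)-\mu\|y\|_D^2-\frac\mu2\|x-y\|_b^2. \tag{13}$$

Apply Lemma 4.1 with $\beta=b$, and put $z=H^{-1}bx-x$. Then $\|z\|_b\le\|z\|_H\le\|x\|_D$. From $w=H^{-1}\zeta$, the descent lemma and (6), we get

$$\sum_ub_u\phi_{w_u}(x_u)=\sum_{u,v}p_{uv}\phi_{\zeta_u}(x_v)\le\sum_u\phi_{\zeta_u}(x_u)+\sum_u\langle\nabla\phi_{\zeta_u}(x_u),z_u\rangle+L\|x\|_D^2. \tag{14}$$

Moreover,

$$\begin{aligned}\sum_u\langle\nabla\phi_{\zeta_u}(x_u),z_u\rangle&\le\langle h,z\rangle+L\|x-y\|_b\|z\|_b\\&\le\frac\mu2\Big(\|y\|_D^2+\|x-y\|_b^2+(\gamma^2+\kappa^2)\|x\|_D^2\Big).\end{aligned}$$

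Combining this with (13), (14) and $2\kappa\le2\kappa^2$ proves (12). □

### 4.2 Main Existence Result

**Theorem 4.1** *Assume (A), and let $\vartheta$ be admissible. Then problem (1) has a dominating solution map with Lipschitz constant at most*

$$\kappa\sqrt{7+4\log\vartheta}.$$

*If $F$ is quadratic, it has one with Lipschitz constant at most*

$$2+(\kappa-1)(7+\log\log\vartheta).$$

*One may take $\vartheta=m$ if $m\ge3$, and $\vartheta=\log m$ if $K=\mathbb R^m_+$ and $m\ge16$.*

*Proof* Let $\Lambda$ be the claimed constant. In the general case, Lemma 4.3 allows $\gamma=2\kappa\sqrt{1+\log\vartheta}$, and then $\Lambda^2=3\kappa^2+\gamma^2$. In the quadratic case, Lemma 4.4 allows $\gamma=\kappa+(\kappa-1)(5+\log\log\vartheta)$, and then $\Lambda^2=(\kappa+\gamma)^2\ge3\kappa^2+\gamma^2$. So (12) holds in both cases, for all multipliers as in Section 4.1.

Fix finitely many distinct points $x_u\in\mathscr H$, $u\in J$. For $\epsilon\ge0$, let $\mathcal M_\epsilon$ be the compact convex set of all $\lambda=(a,\zeta)$ such that

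$$a_{uv}\ge0,\qquad\zeta_u\in K^*,\qquad\langle\zeta_u,e\rangle\ge\epsilon,\qquad\sum_{\{u,v\}}a_{uv}+\sum_u\langle\zeta_u,e\rangle=1 .$$

For any $y\in W^J$, the left side of (12) is linear in $\lambda$. Write it as $\langle\Gamma(y),\lambda\rangle$, where $\Gamma$ is continuous.

For small $\epsilon>0$, formula (7) defines a continuous map $\lambda\mapsto y^\lambda$ from $\mathcal M_\epsilon$ to $W^J$. By Brouwer's theorem, the map $\lambda\mapsto P_{\mathcal M_\epsilon}(\lambda+\Gamma(y^\lambda))$ has a fixed point $\lambda$. The projection inequality and (12) give

$$\langle\Gamma(y^\lambda),\lambda'\rangle\le\langle\Gamma(y^\lambda),\lambda\rangle\le0,\qquad\forall\lambda'\in\mathcal M_\epsilon .$$

Let $\epsilon\to0$. Since $W$ is compact, we obtain $y\in W^J$ with $\langle\Gamma(y),\lambda'\rangle\le0$ on every $\mathcal M_\epsilon$ with $\epsilon>0$, and hence on $\mathcal M_0$. Taking $\lambda'$ supported on one index or on one pair, we conclude that

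$$F(y_u)\preceq F(x_u),\qquad\|y_u-y_v\|\le\Lambda\|x_u-x_v\|,\qquad\forall u,v\in J .$$

Thus every finite subfamily of the conditions defining a $\Lambda$-Lipschitz dominating solution map can be satisfied. Each condition is closed in the compact product space $W^{\mathscr H}$, so all of them can be satisfied simultaneously. □

## 5 A Matching Lower Bound

In this section $K=\mathbb R^m_+$. The first subsection builds a finite graph in a Euclidean space, together with one linear contraction for each vertex. The second turns these contractions into quadratic objectives.

### 5.1 Some Technical Results

We need two facts about polynomials over the field $\mathbb F_2$. The first is the local testability of Reed–Muller codes.

**Proposition 5.1** ([5, Theorem 1]) *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0\le t\le l-2$, and let $f:\mathbb F_2^l\to\mathbb F_2$. Let $j$ be the least number of values of $f$ that must be changed to obtain a polynomial of degree at most $l-t-1$. If $\Phi$ is a uniformly random affine subspace of codimension $t$, then*

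$$\Pr\Big[\sum_{x\in\Phi}f(x)=1\Big]\ge\epsilon_0\min\{2^{-t}j,\,1\}.$$

The second fact is elementary.

**(P)** If $Z$ is a nonempty set of at most $2^{t_0}$ points of an affine space over $\mathbb F_2$, then some polynomial of degree at most $t_0$ equals one at exactly one point of $Z$.

To prove it, repeatedly split the set by a coordinate that is not constant on it and keep the smaller part. At most $t_0$ steps leave a single point, and we multiply the indicators of the chosen hyperplanes. By (P), evaluations at $2^{t_0}$ or fewer distinct points are linearly independent on the polynomials of degree at most $t_0$. Hence a uniformly random such polynomial takes independent uniform values at these points.

From now on, $\rho_i:=1-2^{-i}$, and $d(\cdot,\cdot)$ denotes graph distance.

**Lemma 5.1** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $k\ge2$, and let $N\ge2^k$ be a power of two. Then there exist a finite connected $4$-regular graph $X$ and Euclidean unit vectors $\varphi_i(u)$, for $0\le i\le k$ and $u\in X$, such that:*

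*a) $X$ has girth greater than $16N$, and $\log\log|X|\le C_0k\log^2N$;*

*b) $\langle\varphi_i(u),\varphi_i(u')\rangle=\rho_i^{\,d(u,u')}$ whenever $1\le i\le k$ and $d(u,u')\le8N$;*

*c) $1-\langle\varphi_0(u),\varphi_0(u')\rangle$ is at most $1/N$ if $d(u,u')=1$, and at least $c_0$ if $d(u,u')>N$.*

*Proof* a) We first construct a base graph, adapting the girth argument of Margulis [14]. Let $V$ be the group of $2\times2$ matrices over $\mathbb F_2[\theta]/(\theta^{64N+1})$ that are congruent to $I$ modulo $\theta$. It is an affine space of dimension $256N$ over $\mathbb F_2$. Put

$$E_+(f)=\begin{pmatrix}1&f\\0&1\end{pmatrix},\quad E_-(f)=\begin{pmatrix}1&0\\f&1\end{pmatrix},\quad g_0=E_+(\theta)E_-(\theta),\quad g_1=E_+(\theta^2)E_-(\theta^2).$$

The base graph has vertex set $V$ and edge set $E=V\times\mathbb F_2$, where $(v,i)$ joins $v$ and $g_iv$. We identify $E$ with $\mathbb F_2^l$, where $l=256N+1$.

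A nonempty reduced word in $g_0^{\pm1},g_1^{\pm1}$ is an alternating product of matrices $E_+(f)$ and $E_-(f)$, with $f\in\{\theta,\theta^2,\theta+\theta^2\}$. Over $\mathbb F_2[\theta]$, such a product is not $I$. Indeed, apply it to the basis vector moved by its rightmost factor; each factor then raises the largest degree of an entry. A word of length at most $16N$ has entries of degree at most $64N$, so it differs from $I$ in $V$ as well. Hence the base graph is $4$-regular, with girth greater than $16N$.

Put $t_0=\log_2(8N)$ and $t=(k+1)t_0$, so that $t_0+1\le t\le l-2$. Let $\mathcal P$ be the space of polynomial functions of degree at most $t$ on $E$, and let $\mathcal P^*$ be its dual. For $\tau\subset E$, define $[\tau]\in\mathcal P^*$ by $[\tau](f)=\sum_{x\in\tau}f(x)$.

For each edge $x$ with ends $v,v'$ and each $\sigma\in\mathcal P^*$, join $(v,\sigma)$ to $(v',\sigma+[\{x\}])$. This defines a cover of the base graph. Let $X$ be one of its connected components. It is $4$-regular, its girth exceeds $16N$, and $\log_2|X|\le l+(l+1)^t$. This proves (a).

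b) Let $f_0,\dots,f_k$ be independent uniformly random polynomials of degree at most $t_0$ on $E$. For $1\le i\le k$, define

$$\varphi_i(v,\sigma):=(-1)^{\sigma(f_0f_1\cdots f_i)},$$

a unit vector in the $L^2$ space of this finite probability space. A geodesic of length $n\le8N$ in $X$ projects onto $n$ distinct edges of the base graph. By (P), the values of $f_0\cdots f_i$ on these edges are independent, and each equals one with probability $2^{-i-1}$. The inner product of the vectors at the two ends is therefore $(1-2^{-i})^n$.

c) Let $\Phi\subset E$ be as in Proposition 5.1. Its indicator $1_\Phi$ lies in $\mathcal P$. For $u=(v,\sigma)$ and $u'=(v',\sigma')$ in $X$, put

$$\varrho(u,u'):=2^t\Pr[\sigma(1_\Phi)\ne\sigma'(1_\Phi)].$$

This is a squared Euclidean distance, and it equals one for adjacent vertices. We claim that $\varrho(u,u')<\epsilon_0N$ implies $d(u,u')<N$.

Project a walk from $u$ to $u'$ to the base graph, and let $\tau$ be the set of edges used an odd number of times. Then $\sigma+\sigma'=[\tau]$. Also, the set $\partial\tau$ of vertices of odd degree in $\tau$ is the symmetric difference $\{v\}\triangle\{v'\}$.

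Apply Proposition 5.1 to $1_\tau$. Since $N\le2^t$, there is a set $\tau'$ of fewer than $N$ edges such that $1_\tau+1_{\tau'}$ has degree at most $l-t-1$. Every polynomial of degree less than $l$ sums to zero over $E$, so $[\tau']=[\tau]$.

If $f$ has degree at most $t_0$ on $V$, then the function assigning to an edge the sum of $f$ over its two ends has degree at most $t_0+1$. It therefore belongs to $\mathcal P$, and $f$ has the same sum over $\partial\tau'$ as over $\partial\tau$. These two sets have at most $2N+2\le2^{t_0}$ points together. So (P) forces $\partial\tau'=\partial\tau$.

By the girth bound, $\tau'$ is a forest. Its odd vertices are $\{v\}\triangle\{v'\}$, so it is a path from $v$ to $v'$, possibly empty. The lift of this path starting at $u$ ends at $(v',\sigma+[\tau'])=u'$. This proves the claim.

Since Gaussian kernels are positive semidefinite, there are unit vectors with $\langle\varphi_0(u),\varphi_0(u')\rangle=\exp(-\varrho(u,u')/N)$. They satisfy (c) with $c_0=1-\exp(-\epsilon_0)$. □

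Let $Y_i$ be the span of the vectors $\varphi_i(u)$, $u\in X$, and let $Y$ be the orthogonal sum $Y_1\oplus\dots\oplus Y_k$. Writing $v\sim u$ for adjacency, define

$$s_i(u):=\frac{\varphi_i(u)}{\sqrt{1-\rho_i^2}},\qquad s(u):=\frac1{\sqrt k}\sum_{i=1}^ks_i(u),\qquad\nu(u):=\sum_{v\sim u}(s(u)-s(v)).$$

With $r:=2^{k/2}$, Lemma 5.1 (b) gives

$$\|s(u)\|\le r,\qquad\|s(u)-s(v)\|\le\sqrt2\quad(v\sim u),\qquad\|\nu(u)\|\le6. \tag{15}$$

**Lemma 5.2** *For every $o\in X$, there is a linear map $B_o:Y\to Y$ with $\|B_o\|\le1$ such that*

$$\langle\nu(u),B_os(u)\rangle\ge A:=\frac{\log k}{20}\qquad\text{whenever } d(u,o)\le N .$$

*Proof* Choose a root at distance $2N$ from $o$. By the girth bound, the ball of radius $3N+1$ about the root is a tree, and its distances agree with those of $X$. For a vertex $v$ of this tree other than the root, let $v^-$ be its parent and put

$$n_i(v):=s_i(v)-\rho_is_i(v^-).$$

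Let $u$ be any vertex of the tree. By Lemma 5.1 (b), $\langle n_i(v),s_i(u)\rangle$ equals $\rho_i^{\,d(u,v)}$ if $v$ is $u$ or an ancestor of $u$, and equals zero otherwise. It follows that the vectors $n_i(v)$ are orthonormal. Define

$$B_oz:=\sum_v\sum_{i\ne j}\frac{\langle n_j(v),z\rangle}{\pi(j-i)}\,n_i(v).$$

This map is skew-symmetric. Its norm is at most one by Hilbert's inequality [10], which states that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$.

If $u$ has depth $n\le3N$ and $u'$ is a child of $u$, the inner products above give

$$\langle s(u)-s(u'),B_os(u)\rangle=\frac1{\pi k}\sum_{i<j}\frac{\rho_j-\rho_i}{j-i}\sum_{a=0}^{n-1}(\rho_i\rho_j)^a=:A_n .$$

For $n\ge1$, skew-symmetry gives

$$\langle s(u)-s(u^-),B_os(u)\rangle=\langle s(u)-s(u^-),B_os(u^-)\rangle=-A_{n-1}.$$

If $d(u,o)\le N$, then $N\le n\le3N$. Since $u$ has three children and $A_n$ is nondecreasing,

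$$\langle\nu(u),B_os(u)\rangle=3A_n-A_{n-1}\ge2A_N .$$

For $i<j$, we have $(\rho_i\rho_j)^N\le1/2$ and $1-\rho_i\rho_j\le2^{-i}+2^{-j}\le3(\rho_j-\rho_i)$. Therefore

$$2A_N\ge\frac1{3\pi k}\sum_{i<j}\frac1{j-i}=\frac1{3\pi}\sum_{i=2}^k\frac1i\ge\frac{\log k}{6\pi}\ge A .\qquad\square$$

### 5.2 Main Sharpness Result

**Theorem 5.1** *There is an absolute constant $c>0$ such that (3) holds for all $\kappa\ge1$ and $m\ge16$. The lower bound is realized by quadratic problems on Euclidean spaces whose dimension depends on $m$. In particular, up to absolute factors,*

$$\Lambda^*(\kappa,m)\asymp1+(\kappa-1)\log\log\log m\qquad(1\le\kappa\le2,\ m\ge16).$$

*Proof* The upper bound is contained in Theorem 4.1, and $\Lambda^*(\kappa,m)\ge1$ by Lemma 3.1. So let $\kappa>1$ and put $\varepsilon=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Fix $k\ge2$, and apply Section 5.1 with $N$ equal to the least power of two satisfying $c_0\sqrt N\ge2r^2$.

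*The problem.* For $u,o\in X$, define a point of $Y\times Y_0$ and an affine map from $Y\times Y_0$ to $Y\times\mathbb R$ by

$$p(u):=(s(u),\sqrt N\varphi_0(u)),\qquad \ell_o(z,z_0):=\big(B_oz,\ \sqrt N-\langle\varphi_0(o),z_0\rangle\big).$$

Each $\ell_o$ is nonexpansive. By (15) and Lemma 5.1 (c), $\|p(u)-p(v)\|\le2$ when $u\sim v$.

Choose orthonormal coordinates $p_j$ on $Y\times Y_0$. For $T>0$, let $F_T$ have the components

$$f_{o,j,\pm}(p,z):=\frac12\|p\|^2+\frac12\|z-\varepsilon\ell_o(p)\|^2\pm Tp_j,\qquad p\in Y\times Y_0,\quad z\in Y\times\mathbb R .$$

Their Hessians lie between $(1-\varepsilon)^2I$ and $(1+\varepsilon)^2I$, so (A) holds with $L/\mu=\kappa$. Their number $m_k$ is at most $2(k+1)|X|^2$. Since $\log N=O(k)$, Lemma 5.1 (a) gives

$$\log\log m_k\le C_1k^3 \tag{16}$$

for an absolute constant $C_1$.

We claim that $\Lambda(F_T)\ge\Lambda:=\varepsilon A/12$ for some $T$. Suppose not. Then every $F_T$ has a $\Lambda$-Lipschitz dominating solution map $R_T$.

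*Consequences of domination.* Put $x_u=(p(u),0)$ and $x_u^*=(p(u),\varepsilon\ell_u(p(u)))$. The point $x_u^*$ minimizes

$$\tfrac12\|p\|^2-\langle p(u),p\rangle+\tfrac12\|z-\varepsilon\ell_u(p)\|^2,$$

which is a convex combination of the functions $f_{u,j,\pm}$ for large $T$. So $R_T(x_u^*)=x_u^*$ for large $T$, by Lemma 3.1. Note that $\ell_u(p(u))=(B_us(u),0)$, whence $\|x_u-x_u^*\|\le\varepsilon r$.

By Proposition 2.1 (a) and stationarity in $z$, every weakly efficient point $(p,z)$ satisfies $z\in\varepsilon\operatorname{conv}\{\ell_o(p)\mid o\in X\}$. Next, consider the inequalities $f_{u,j,\pm}(R_T(x_u))\le f_{u,j,\pm}(x_u)$. After dropping the two nonnegative squares on the left, they show that the $p$-component of $R_T(x_u)$ is $p(u)+O(1/T)$.

Hence, along a sequence $T\to\infty$, each $R_T(x_u)$ converges to a point $(p(u),\varepsilon z(u),\varepsilon t(u))$ with

$$z(u)=\sum_o\lambda_o(u)B_os(u),\qquad t(u)=\sqrt N\sum_o\lambda_o(u)\big(1-\langle\varphi_0(o),\varphi_0(u)\rangle\big),$$

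where $\lambda(u)$ is a probability vector on $X$. Applying the Lipschitz bound to the pairs $x_u,x_u^*$ and $x_u,x_v$, and passing to the limit, we get

$$t(u)\le\Lambda r,\qquad\|z(u)-z(v)\|\le\frac{2\Lambda}\varepsilon=\frac A6\quad(u\sim v). \tag{17}$$

*The contradiction.* Let $\omega(u)$ be the mass that $\lambda(u)$ gives to the vertices $o$ with $d(o,u)>N$. All terms in $t(u)$ are nonnegative, so Lemma 5.1 (c) and (17) imply

$$\omega(u)\le\frac{\Lambda r}{c_0\sqrt N}\le\frac A{24r}.$$

Using Lemma 5.2, (15) and $A\le r$, we obtain

$$\langle\nu(u),z(u)\rangle\ge A-\omega(u)(A+6r)\ge\frac A2,\qquad\forall u\in X .$$

On the other hand, $X$ has $2|X|$ edges. Summation by parts, (15) and (17) give

$$\sum_u\langle\nu(u),z(u)\rangle=\sum_{\{u,v\}:\,u\sim v}\langle s(u)-s(v),z(u)-z(v)\rangle\le\frac{\sqrt2}3A|X|<\frac A2|X| .$$

This contradiction proves the claim.

Repeating an objective does not change (2). Therefore $\Lambda^*(\kappa,m)\ge\varepsilon\log k/240$ for all $m\ge m_k$. If $m$ exceeds a suitable absolute constant $m_0$, then (16) allows us to choose $k$ with $m_k\le m$ and $\log k\ge\frac14\log\log\log m$. For $16\le m\le m_0$, the lower bound follows from $\Lambda^*(\kappa,m)\ge1$ after decreasing $c$. This proves (3). The last assertion follows because $\varepsilon\ge(\kappa-1)/6$ when $\kappa\le2$. □

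## 6 Conclusion

The limit of the scalar hybrid proximal method is a nonexpansive function of the starting point. We have determined how much of this stability can survive for strongly convex quadratic multiobjective problems, when the output must be a solution dominating the starting point. For each fixed $\kappa>1$ and unrestricted dimension, the optimal worst-case Lipschitz constant has order $\log\log\log m$. The lower bound applies to HVPPM with any generator and any parameters, and to every descent method that converges to solutions.

Several questions remain open. For smooth strongly convex objectives that are not quadratic, with $\kappa>1$ fixed, our results leave a gap between $\log\log\log m$ and $\sqrt{\log\log m}$. We have not determined the sharp order for general cones, or the sharp dependence on large $\kappa$. Finally, the maps in Theorem 4.1 come from a fixed point and compactness argument, and we do not know an iterative method whose limit attains their Lipschitz constants.
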